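# What Can Regularization Buy? Sharp Regret Bounds for Matching Policies under an L¹ Guarantee on the Estimated Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazard and Kitagawa (2025) learn a matching policy by entropy regularized optimal transport with an estimated cost. They bound its regret through the estimator's $L^1$ error $\delta$ and obtain a logarithmic rate. This paper determines how far a guarantee of this kind can be improved. We consider $n$ pairs, small $\delta$, and costs in $[0,1]$ that are 1-Lipschitz in $d$ characteristics of one side. The worst-case regret of the entropic policy is of order $\min\{n\delta,\log\log(1/\delta)/\log(1/\delta)\}$, even if it is tuned with knowledge of the true cost. In large markets the leading constant is exactly $d$. We also find the order of the worst-case regret for every finite, superlinear divergence penalty. The best order among rules based on the estimate is $\min\{n\delta,\delta^{1/(d+1)}\}$, and a cap on matching probabilities attains it. In the first simulation design of Hazard and Kitagawa, with $N$ training observations, the best entropic policy has expected regret of order $1/\log N$ under inverse distance weighting when $N=n^2$, and under a root-$N$ consistent estimator when $N=n$.

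## 1 Introduction

An employment agency that assigns job seekers to caseworkers does not know how well each pair would do. It can fit a prediction model to past matches and pass the predictions to an assignment algorithm. The model is judged by its average error over all pairs. The algorithm, however, selects only $n$ of the $n^2$ pairs, and it favors those whose cost is understated. Regularization is meant to limit the resulting loss.

Hazard and Kitagawa (2025), henceforth HK, use an entropy penalty with weight $1/\eta$. For a cost $c$ and an arbitrary estimate $\hat c$, both with values in $[0,1]$, they prove
$$\text{regret}\le e^{2\eta}\left(\|\hat c-c\|_1+\|\hat c-c\|_2^2\right)+\frac{\log n}{\eta}.\tag{1}$$
An estimator that converges polynomially in the training sample size $N$ thus receives a guarantee of order $\log n/\log N$. HK leave open a lower bound, the choice of $\eta$, and the choice of divergence and base measure.

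This paper addresses these questions in the setting of (1), where the estimate is bounded and is otherwise known only to have $L^1$ error at most $\delta$. For fixed $n$ the logarithmic rate is avoidable, since the unregularized policy has regret at most $n\delta$. Regularization matters when the market is large. We obtain four results.

First, we find the worst-case size of the regularized regret, which the first term of (1) bounds. For $\eta\ge1$ and unrestricted $n$, it is $\min\{1,e^{2\eta}\delta,(e^\eta\delta)^{1/2}\}$ up to absolute constants.

Second, for costs that are Lipschitz in $d$ caseworker characteristics and for small $\delta$, we characterize the worst-case regret of every finite, superlinear divergence penalty at every market size. The lower bound holds for all $\eta$ simultaneously, so no tuning method escapes it. For entropy in large markets, the regret is asymptotic to $d\log\log(1/\delta)/\log(1/\delta)$. Once the last term of (1) is replaced by the standard bias bound for Lipschitz costs, HK's guarantee can therefore be improved in such markets by a factor of two, and by no more.

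Third, the minimax regret in the same class, among rules based on the estimate, is of order $\min\{n\delta,\delta^{1/(d+1)}\}$. A cap on matching probabilities attains it. For $d\ge3$, so does the entropy penalty with a base measure that splits the market at random.

Fourth, the logarithmic rate occurs without an adversary. In HK's first simulation design, it arises under inverse distance weighting when $N=n^2$, and under a root-$N$ consistent estimator when $N=n$. With the same estimates, the capped policy has polynomially small regret.

### 1.1 Related literature

The survey of Opocher (2026) notes that HK give no lower bound. Hundrieser, Mordant, Weitkamp, and Munk (2024) derive limit laws for the transport value with an estimated cost. Croissant (2025) studies unknown costs under bandit feedback, and Tang, Chen, and Xu (2026) learn match values by matrix completion. Bastani, Bastani, and McLaughlin (2026) show that optimization can exploit prediction errors in refugee matching. Rigollet and Stromme (2025) and González-Sanz, Nutz, and Stromme (2026) treat sampling error in the marginals when the cost is known.

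The closest ideas come from one-sided choice with an estimated reward. Huang et al. (2025a) show that a Kullback–Leibler penalty can give a logarithmic rate where a $\chi^2$ penalty gives a polynomial one. See also Kwa, Thomas, and Garriga-Alonso (2024). Huang et al. (2025b) obtain optimal guarantees under a mean squared error bound and analyze selection from random shortlists. Taylor (2016) proposes a density cap as protection against a misspecified objective. The qualitative weakness of entropy, and the form of the remedies, are due to this work. What we add is the sharp analysis under two marginal constraints, the characterization over divergences and market sizes, and the failure of explicit regression estimators at a fixed smooth cost.

Our bias bounds adapt the block approximation of Carlier, Duval, Peyré, and Schmitzer (2017), developed further by Genevay et al. (2019) and Eckstein and Nutz (2024). The link between small transport cost and large entropy used in Section 5 appears, for known costs, in Carlier, Pegon, and Tamanini (2023) and Malamut and Sylvestre (2023). Capped transport is studied by Korman and McCann (2015), and transport within random batches by Fatras et al. (2020).

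## 2 Framework

### 2.1 The planner's problem

We condition on the $n$ job seekers and $n$ caseworkers to be matched. A *policy* $\pi$ is a nonnegative $n\times n$ matrix whose rows and columns each sum to $1/n$. By Birkhoff's theorem, it can be implemented by a lottery over assignments. Write $\pi(f)=\sum_{i,j}\pi_{ij}f_{ij}$.

Random matching is the policy $\rho$ with $\rho_{ij}=n^{-2}$. The density of $\pi$ is $p_\pi=n^2\pi$, which takes values in $[0,n]$. Norms are $\|f\|_q=\rho(|f|^q)^{1/q}$. The expected cost of the pair $(i,j)$ is $c_{ij}$, and regret is
$$Re(\pi)=\pi(c)-\min_{\pi'}\pi'(c).$$

### 2.2 The cost function and its estimate

The planner has an estimate $\hat c$ with error $\Delta=\hat c-c$.

**Assumption 1.** All entries of $c$ and $\hat c$ lie in $[0,1]$.

**Assumption 2.** Caseworkers have characteristics $W_j\in[0,1]^d$, and $|c_{ij}-c_{ij'}|\le\|W_j-W_{j'}\|_\infty$ for all $i,j,j'$.

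Assumption 1 is HK's assumption, with the bound normalized to one. Assumption 2 places no restriction on how the cost varies across job seekers. None of the policies below uses the $W_j$, so they may be unknown indices of a longer list of characteristics.

Let $\mathcal P_d(n,\delta)$ be the set of problems $(W,c,\hat c)$ of size $n$ that satisfy both assumptions and $\|\Delta\|_1\le\delta$.

## 3 Regularized matching policies

A *divergence* is $D_\phi(\pi)=\rho(\phi(p_\pi))$, where $\phi:[0,\infty)\to\mathbb R$ is continuous and convex, and $\phi(t)/t\to\infty$. Adding an affine function to $\phi$ changes $D_\phi$ by a constant, so we take $\phi(0)=\phi(1)=0$. Then
$$\psi(t)=\phi(t)/t$$
is nondecreasing, $\psi(1)=0$, and $D_\phi(\pi)=\pi(\psi(p_\pi))\ge0$. We consider three kinds of policy.

- A *$\phi$-regularized policy* minimizes $\pi(\hat c)+D_\phi(\pi)/\eta$, where $\eta\in(0,\infty]$. HK's *entropic policy* has $\psi=\log$, and we write $KL(\pi)$ for its divergence.
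- A *capped policy* with cap $M$ minimizes $\pi(\hat c)$ subject to $p_\pi\le M$.
- A *split policy* with integer parameter $M\le n$ uses fixed group sizes in $[M,2M)$ that sum to $n$. It partitions the two sides into groups of these sizes, independently and uniformly at random. It then minimizes $\pi(\hat c)+KL(\pi\|\rho')/\eta$, where $\rho'$ is random matching between corresponding groups.

If $\hat\pi$ minimizes $\pi(\hat c)+P(\pi)$ for some penalty $P$, then every feasible $\pi$ satisfies
$$Re(\hat\pi)+P(\hat\pi)\le Re(\pi)+P(\pi)+(\pi-\hat\pi)(\Delta).\tag{2}$$
Taking $P=0$ and using $|p_\pi-p_{\hat\pi}|\le n$ shows that an unregularized policy has
$$Re(\hat\pi)\le n\|\Delta\|_1.\tag{3}$$
The right side of (1) is below one only if $\eta>\log n$, and then (3) is the better bound.

Our lower bounds for penalties rest on one observation. Call $\pi$ *dominated* if some policy $\pi'$ has $\pi'(\hat c)<\pi(\hat c)$ and $D_\phi(\pi')\le D_\phi(\pi)$. A dominated policy is not $\phi$-regularized for any $\eta$. It therefore suffices to show that every policy with small regret is dominated.

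## 4 Limits of the performance guarantee

Proofs are in Appendix A.

### 4.1 The estimation term

For finite $\eta$, let $\hat\pi_\eta$ and $\pi_\eta$ be the entropic policies for $\hat c$ and $c$. HK's regularized regret is
$$Re^{ROT}=\hat\pi_\eta(c)-\pi_\eta(c)+\frac{KL(\hat\pi_\eta)-KL(\pi_\eta)}{\eta}.$$
By the optimality of $\pi_\eta$, every policy $\pi$ satisfies
$$Re(\hat\pi_\eta)+KL(\hat\pi_\eta)/\eta\le Re^{ROT}+Re(\pi)+KL(\pi)/\eta.\tag{4}$$

**Lemma 1.** *For any cost with values in $[0,1]$, the density $p$ of the entropic policy satisfies $\rho(p^2)\le e^\eta$ and $p\le e^{2\eta}$.*

HK use the second bound, which they take from Rigollet and Stromme (2025). The first bound gives the following improvement.

**Proposition 1.** *Under Assumption 1,*
$$Re^{ROT}\le\min\left\{2,\ e^{2\eta}\|\Delta\|_1,\ \sqrt{2e^\eta}\,\|\Delta\|_2\right\}.$$
*For $\eta\ge1$ and $0<\delta\le1$, consider the supremum of $Re^{ROT}$ over all $n$ and all $c,\hat c$ that satisfy Assumption 1 and $\|\Delta\|_1\le\delta$. It is within absolute constant factors of*
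$$\min\left\{1,\ e^{2\eta}\delta,\ \sqrt{e^\eta\delta}\right\}.$$

HK's factor $e^{2\eta}$ is thus sharp when $\delta\le e^{-3\eta}$, and a square-root law takes over for larger errors. Both features come from having two marginal constraints. With only one constraint, the density is at most $e^\eta$.

### 4.2 The best attainable guarantee

**Lemma 2.** *Under Assumption 2, for every integer $k\ge1$ there is a policy with density at most $k^d$ and regret at most $2/k$.*

**Theorem 1.** *Let $n\ge2$, $0<\delta\le1/4$, and $r=\min\{n\delta,\delta^{1/(d+1)}\}$.*

*(i) Every rule, randomized or not, that chooses a policy from $(\hat c,W,\delta)$ has expected regret at least $r/24$ on some problem in $\mathcal P_d(n,\delta)$.*

*(ii) Under Assumption 2, a policy with cap $k^d$ has regret at most $2/k+k^d\|\Delta\|_1$. A suitable cap gives regret at most $5r$ on $\mathcal P_d(n,\delta)$.*

*(iii) Suppose that $d\ge3$, $M=\lfloor\delta^{-d/(d+1)}\rfloor\le n$, and $\eta\ge\delta^{-1/(d+1)}\log(2M)$. Then the split policy has expected regret at most $Cr$ on $\mathcal P_d(n,\delta)$, where $C$ is an absolute constant.*

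The constants do not depend on $d$. Letting $d\to\infty$ shows that, under Assumption 1 alone, the minimax regret is of order $\min\{n\delta,1\}$, which is attained without regularization. Regularization can improve the worst-case order only under a further condition, such as Assumption 2.

### 4.3 The guarantee attainable with a given divergence

Define
$$\underline R_\phi(n,\delta)=\sup_{\mathcal P_d(n,\delta)}\ \inf_\eta\ \inf_{\hat\pi}Re(\hat\pi),\qquad \overline R_\phi(n,\delta)=\inf_\eta\ \sup_{\mathcal P_d(n,\delta)}\ \sup_{\hat\pi}Re(\hat\pi),$$
where $\hat\pi$ ranges over the $\phi$-regularized policies with parameter $\eta$. In $\underline R_\phi$, an oracle who knows $c$ chooses $\eta$ and breaks ties. In $\overline R_\phi$, the parameter is fixed in advance. Let
$$h_\phi(\delta)=\min\left\{h\in[\delta^{1/(d+1)},1]:\ \psi(h^{-d})\le h\,\psi(h/\delta)\right\}.\tag{5}$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\phi$ and $d$ there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $n\ge2$,*
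$$C^{-1}\min\{n\delta,h_\phi(\delta)\}\le\underline R_\phi(n,\delta)\le\overline R_\phi(n,\delta)\le8\min\{n\delta,h_\phi(\delta)\}.$$

Condition (5) compares two ways of lowering the estimated cost by $h$. A real gain may require confining everyone to a fraction $h^d$ of the other side, at a penalty of $\psi(h^{-d})$. A spurious gain requires placing mass $h$ on a set of measure $\delta$, at a penalty of $h\psi(h/\delta)$. If the spurious gain is cheaper, it is taken first, whatever the value of $\eta$.

Solving (5) gives the following orders.

| Penalty | $\psi(t)$ | Order of $h_\phi(\delta)$ |
|---|---|---|
| Entropy | $\log t$ | $\log\log(1/\delta)/\log(1/\delta)$ |
| Quadratic | $t-1$ | $\delta^{1/(d+2)}$ |
| Power $q>1$ | $t^{q-1}-1$ | $\delta^{1/(d+1+1/(q-1))}$ |
| Exponential | $e^t-e$ | $\delta^{1/(d+1)}$ |

In particular, no power penalty attains the minimax rate in large markets. For entropy we can also identify the constant.

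**Theorem 3.** *Fix $d$, and let $\phi(t)=t\log t$ and $\lambda=\log(1/\delta)$. Suppose that $\delta\to0$ and $n\delta\lambda/\log\lambda\to\infty$, as holds when $n\ge1/\delta$. Then both $\underline R_\phi(n,\delta)$ and $\overline R_\phi(n,\delta)$ equal*
$$(1+o(1))\,\frac{d\log\lambda}{\lambda}.$$

To compare with HK, combine (4) and Lemma 2:
$$Re(\hat\pi_\eta)\le Re^{ROT}+\frac2k+\frac{d\log k}{\eta}.\tag{6}$$
HK's bound on $Re^{ROT}$ permits $\eta\approx\lambda/2$ and gives $(2+o(1))d\log\lambda/\lambda$. Proposition 1 permits $\eta\approx\lambda$, and Theorem 3 shows that nothing further can be gained.

Since $\|\Delta\|_q^q\le\|\Delta\|_1$, measuring the error in any other finite $L^q$ norm also leaves the large-market rate logarithmic.

## 5 Examples with explicit estimators

### 5.1 A design featuring positive assortative matching

The problems behind Theorems 2 and 3 are constructed for the purpose. We now fix the cost of HK's first simulation,
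$$c(x,w)=1-\tfrac13(x^2+w^2+xw),$$
and the equally spaced market $x_i=w_i=(i-\tfrac12)/n$. The training data are $N$ independent observations $(X_\ell,W_\ell,Y_\ell)$. The characteristics are uniform on $[0,1]^2$, and the realized cost $Y_\ell$ is Bernoulli with mean $c(X_\ell,W_\ell)$.

On $[0,\tfrac12]^2$ the true cost is at least $3/4$. Consider the pairs in this square with $\hat c_{ij}\le1/2$. Let $Z$ be the largest number of them that can be chosen with no two sharing a row or a column.

**Assumption 3.** There are constants $C_0,\alpha>0$ such that, for all large $n$: (a) $E\Delta_{ij}^4\le C_0/n$ for all $i,j$, and (b) $EZ\ge2\alpha n$.

Part (a) says that a job seeker has, on average, a bounded number of badly estimated matches. Part (b) says that a fixed share of job seekers can be given such matches simultaneously.

**Theorem 4.** *In this design, suppose that Assumptions 1 and 3 hold. There are constants $\epsilon,C>0$, depending only on $C_0$ and $\alpha$, such that the following hold for all large $n$.*

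*(i) With probability at least $\epsilon$, the entropic policy has regret at least $\epsilon/\log n$ for every $\eta\in(0,\infty]$, and every unregularized policy has regret at least $\epsilon$.*

*(ii) The entropic policy with $\eta=\tfrac14\log n$ has expected regret at most $C/\log n$.*

*(iii) A policy with cap $\lceil n^{1/8}\rceil$ has expected regret at most $Cn^{-1/8}$.*

### 5.2 Two cost estimators

**Inverse distance weighting.** Let $r_\ell$ be the Euclidean distance from $(x,w)$ to $(X_\ell,W_\ell)$, and let $b=N^{-1/4}$. Set
$$\hat c(x,w)=\frac{\sum_\ell\omega_\ell Y_\ell}{\sum_\ell\omega_\ell},\qquad \omega_\ell=\frac{b}{r_\ell}1\{r_\ell\le b\},$$
with $0/0=0$. Such estimators go back to Shepard (1968). Belkin, Rakhlin, and Tsybakov (2019) show that slightly weaker singularities attain minimax prediction rates.

**Cell means with parametric imputation.** Divide the unit square into cells of side $1/N$. In a cell containing observations, use their mean outcome. Elsewhere, use the least squares quadratic polynomial fitted to the whole sample, truncated to $[0,1]$. This agrees with a correctly specified parametric fit outside a set of area at most $1/N$.

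**Proposition 2.** *(i) If $N=n^2$, inverse distance weighting satisfies Assumptions 1 and 3. Its root mean squared error is $O(N^{-1/4}\sqrt{\log N})$, uniformly over points of $[0,1]^2$.*

*(ii) If $N=n$, the cell-mean estimator satisfies Assumptions 1 and 3. Its root mean squared error is $O(N^{-1/2})$, uniformly over points of $[0,1]^2$.*

The first rate is minimax, up to the logarithm, for Lipschitz functions of two variables. The second is the parametric rate. In both cases, the entropic policy has expected regret of exact order $1/\log N$ when $\eta$ is chosen optimally in hindsight.

## 6 Conclusion

In a large market with Lipschitz costs, an average error guarantee gives the entropic policy only a logarithmic worst-case regret guarantee, and tuning does not change its order. A faster-growing divergence or a cap gives a polynomial guarantee. For $d\ge3$, so does a random split of the market.

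These lower bounds concern policies built from a given cost estimate. They do not apply to a planner who returns to the training data, or who has a uniform error bound. The results of Section 5 are asymptotic, require the stated relations between $n$ and $N$, and make no claim about the boosted trees in HK's simulations. Choosing the cap when $\delta$ is unknown remains open.

## Appendix A: Proofs

### A.1 Lemma 1

The entropic density has the form $p_{ij}=u_iv_je^{-\eta c_{ij}}$ with $u,v>0$. Let $\bar u$ and $\bar v$ be the averages of $u$ and $v$. The constraint on column $j$ gives $1\ge e^{-\eta}\bar uv_j$, so $v_j\le e^\eta/\bar u$. Likewise, $u_i\le e^\eta/\bar v$.

The row constraints give $\rho(pu)=\bar u$. Hence
$$\rho(p^2)\le\rho(p\,uv)\le(\max_jv_j)\,\bar u\le e^\eta.$$
Finally, $1=\rho(p)\le\bar u\bar v$, so $p\le e^{2\eta}/(\bar u\bar v)\le e^{2\eta}$. ∎

### A.2 Proposition 1

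*Upper bound.* Let $p$ and $\hat p$ be the densities of $\pi_\eta$ and $\hat\pi_\eta$. By (2), $Re^{ROT}\le\rho((p-\hat p)\Delta)$. The densities are nonnegative, so Lemma 1 gives $|p-\hat p|\le e^{2\eta}$ and $\|p-\hat p\|_2^2\le2e^\eta$. Also $\|p-\hat p\|_1\le2$. Hölder's inequality proves the first claim. Since $\|\Delta\|_2^2\le\|\Delta\|_1$, the upper bound on the supremum follows.

*Lower bound.* The product form of $p$ and the common marginals give
$$Re^{ROT}=KL(\hat\pi_\eta\|\pi_\eta)/\eta.$$
Let $t=1/\lceil e^\eta\rceil$. Choose a rational $m$ between $\frac14$ and $\frac12$ times $\min\{1,\sqrt{e^\eta\delta}\}$. Choose $n$ and a set $A$ of $mn$ indices that divides into $1/t$ equal groups. Let $S\subset A\times A$ consist of the pairs in a common group.

Set $c=0$ on $A^c\times A^c$ and $c=1$ elsewhere, and set $\hat c=c-1_S$. Then $\|\Delta\|_1=m^2t\le\delta$.

By symmetry and uniqueness, the scalings $u,v$ for either cost are constant on $A$ and on $A^c$. Conditional on $A\times A$, the set $S$ therefore has probability $t\le e^{-\eta}$ under $\pi_\eta$. Under $\hat\pi_\eta$ its conditional odds are $e^\eta t/(1-t)\ge1$.

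Let $z=\hat\pi_\eta(A\times A)$. The chain rule and data processing give
$$KL(\hat\pi_\eta\|\pi_\eta)\ge z\,KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(e^{-\eta})\big)\ge z\eta/C$$
for $\eta\ge1$ and an absolute constant $C$.

The four blocks defined by $A$ have masses $z$, $m-z$, $m-z$, and $1-2m+z$ under $\hat\pi_\eta$. The scalings cancel from their cross ratio:
$$\frac{z(1-2m+z)}{(m-z)^2}=\big(t+(1-t)e^{-\eta}\big)e^{2\eta}\ge e^\eta.$$
Thus $z\ge e^\eta(m-z)^2$, which implies $z\ge\min\{m/2,e^\eta m^2/4\}$. Substituting for $m$ completes the proof. ∎

### A.3 Lemma 2

Divide $[0,1]^d$ into $M=k^d$ cubes of side $1/k$, and list them so that consecutive cubes share a face. Number the caseworkers in this order. Number the job seekers so that the identity assignment is optimal.

Choose one of $M$ equal subintervals of $(0,1]$ uniformly, and draw $U,U'$ independently and uniformly from it. Let $\pi$ be the law of $(i,j)=(\lceil nU\rceil,\lceil nU'\rceil)$. Its marginals are uniform and its density is at most $M$.

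The caseworkers associated with subinterval $s$ span a run of $r_s$ consecutive cubes, of diameter at most $r_s/k$. Successive runs overlap in at most one cube, so $\sum_sr_s\le2M$. Hence
$$Re(\pi)=E[c_{ij}-c_{ii}]\le\frac1M\sum_s\frac{r_s}{k}\le\frac2k.\qquad∎$$

### A.4 Theorem 1

*(i)* Let $M=\min\{n,\lfloor\delta^{-d/(d+1)}\rfloor\}\ge2$ and $h=M\delta/4$. Then $r/8\le h\le1/4$ and $M\le h^{-d}$.

Give index $j$ the type $j\bmod M$, and place the $M$ types at points of $[0,1]^d$ that are at least $h$ apart. Each type contains a share at most $\lceil n/M\rceil/n\le\min\{2/M,2/3\}$ of the indices.

For $s\in\{0,\dots,n-1\}$, let $G_s$ contain the pairs $(i,j)$ for which $j$ has the same type as the index $i+s$, reduced modulo $n$. Set $c^s=\frac12-h1_{G_s}$ and $\hat c\equiv\frac12$. All these problems lie in $\mathcal P_d(n,\delta)$, and they present the rule with the same input.

A cyclic shift is supported on $G_s$, so regret under $c^s$ is $h(1-\pi(G_s))$. For any $\pi$, the average of $\pi(G_s)$ over $s$ is at most $2/3$. Some $s$ therefore gives expected regret at least $h/3\ge r/24$.

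*(ii)* Apply (2) with the policy of Lemma 2. The two densities differ by at most $k^d$, which proves the inequality. Taking $k=\lfloor\delta^{-1/(d+1)}\rfloor$ gives regret at most $5\delta^{1/(d+1)}$. A cap of $n$ does not bind, and gives regret at most $n\delta$ by (3).

*(iii)* Relabel so that the identity assignment is optimal. Let $A$ and $B$ be corresponding groups of job seekers and caseworkers. Let $P_A$ and $P_B$ be the empirical distributions of $(W_i)_{i\in A}$ and $(W_j)_{j\in B}$.

We use the multiscale argument of Dudley (1969). Choose $J$ with $2^J\le M^{1/d}<2^{J+1}$. Match the two sets of points as far as possible within dyadic cubes of side $2^{-J}$, then within cubes of twice that side, and so on. The average distance between matched points is at most
$$2^{-J}+\sum_{l=1}^J2^{-l}\sum_{Q\text{ of side }2^{-l}}|P_A(Q)-P_B(Q)|.$$
The groups are independent uniform subsets of size at least $M$. By the hypergeometric variance bound and Cauchy–Schwarz, the inner sum has expectation at most $(2\cdot2^{ld}/M)^{1/2}$. For $d\ge3$, the whole expression thus has expectation at most $CM^{-1/d}$.

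Since $c_{ij}-c_{ii}\le\|W_i-W_j\|_\infty$, doing this in every group yields an assignment $\pi$ with $E\,Re(\pi)\le CM^{-1/d}$. Also $KL(\pi\|\rho')\le\log(2M)$.

A given pair lies in corresponding groups with probability at most $2M/n$. The policies $\pi$ and $\hat\pi$ vanish on all other pairs and have entries at most $1/n$. So $E|(\pi-\hat\pi)(\Delta)|\le2M\delta$. By (2),
$$E\,Re(\hat\pi)\le CM^{-1/d}+\log(2M)/\eta+2M\delta.$$
Each term is at most a constant times $\delta^{1/(d+1)}$, and $r\ge M\delta\ge\delta^{1/(d+1)}/2$. ∎

### A.5 Theorem 2

Let $\phi_0=-\min\phi\ge0$. Since $\psi(t)\to\infty$, we have $h_\phi(\delta)\to0$ as $\delta\to0$. Choose $\delta_0\le1/4$ so that, for $\delta\le\delta_0$,
$$\psi(h_\phi(\delta)^{-d})>4(\psi(4)+\phi_0).\tag{7}$$

*Upper bound.* Put $h=h_\phi(\delta)$, $k=\lfloor1/h\rfloor$, $T=h/\delta$, and $\eta=\psi(T)>0$. Let $m$ be the mass that $\hat\pi$ places where its density exceeds $T$. Then
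$$\hat\pi(|\Delta|)\le T\delta+m,\qquad D_\phi(\hat\pi)\ge m\psi(T)-\phi_0.$$
Apply (2) with the policy of Lemma 2. The terms in $m$ cancel, leaving
$$Re(\hat\pi)\le\frac2k+k^d\delta+T\delta+\frac{\psi(h^{-d})+\phi_0}{\psi(T)}\le4h+h+h+2h,$$
by (5) and (7). The choice $\eta=\infty$ gives the bound $n\delta$.

*A construction.* Take parameters $\varepsilon\in(0,1/4]$, $h$, and $a$ with
$$\delta^{1/(d+1)}\le h\le a\le1/8,\qquad 2a\le n\delta.\tag{8}$$
Let $M=\lceil(4h)^{-d}\rceil$. Conditions (8) imply $\delta\le a^2$ and $n\ge2h^{-d}\ge\max\{M,16\}$.

Divide the indices into two halves whose sizes differ by at most one, and give index $j$ the type $j\bmod M$. Place the types of the first half on a grid of spacing $h$ in $[0,\frac14]^d$. Place those of the second half on such a grid in $[\frac34,1]^d$.

Let $G$ contain the pairs with the same half and the same type, so that $\rho(G)\le2/M$. Set
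$$c=\begin{cases}1-\varepsilon-h&\text{on }G,\\ 1-\varepsilon&\text{on other pairs within a half},\\ 1&\text{across halves}.\end{cases}$$
Assumption 2 holds because $\varepsilon+h\le1/2$.

Let $g=\lfloor n\delta/(2a)\rfloor\ge1$. Choose $\lceil an/(2g)\rceil$ disjoint groups $A_l$ of size $g$ in the first half, and as many groups $B_l$ in the second. Together they cover a share $a'\in[a,2a]$ of the indices, since $2g/n\le\delta/a\le a$. Let
$$S=\bigcup_l\big[(A_l\times B_l)\cup(B_l\times A_l)\big],\qquad\hat c=c-1_S.$$
Then $\|\Delta\|_1=\rho(S)=a'g/n\le\delta$.

The identity assignment is optimal. A policy with $u=\pi(G)$ and $v=\pi(S)$ therefore satisfies
$$Re(\pi)\ge h(1-u)+\varepsilon v,\qquad\pi(\hat c)\ge(1-\varepsilon)(1-v)-hu.\tag{9}$$

Consider two other policies. The first matches at random within halves, with density at most 4. The second matches the covered indices uniformly on $S$, with density $n/g\le4a/\delta$. It matches the remaining indices at random within halves, with density at most 4.

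For $y\in[0,a]$, let $\pi^y$ be the mixture with weight $y/a'$ on the second policy. By convexity,
$$\pi^y(\hat c)\le(1-\varepsilon)(1-y),\qquad D_\phi(\pi^y)\le y\,\psi(4a/\delta)+\psi(4).\tag{10}$$

*Lower bound.* Let $R=\min\{n\delta,h_\phi(\delta)\}$.

Suppose first that $R\ge32\delta^{1/(d+1)}$. Use the construction with $\varepsilon=1/4$, $h=R/32$, and $a=4h$, which satisfy (8). Write $\Psi=\psi((16h)^{-d})$. Since $\delta^{1/(d+1)}\le16h<h_\phi(\delta)$, the definition (5) gives $16h\,\psi(16h/\delta)<\Psi$. By (10),
$$\pi^a(\hat c)\le\tfrac34-3h,\qquad D_\phi(\pi^a)\le\Psi/4+\psi(4).$$

Now let $Re(\pi)\le h/2$. By (9), $u\ge1/2$, $v\le2h$, and $\pi(\hat c)\ge\frac34-\frac52h$. Jensen's inequality on $G$ gives
$$D_\phi(\pi)\ge u\,\psi(u/\rho(G))-\phi_0\ge\tfrac12\psi(M/4)-\phi_0\ge\Psi/2-\phi_0.$$
By (7), $\pi^a$ dominates $\pi$. Every $\phi$-regularized policy therefore has regret above $R/64$.

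Suppose next that $R<32\delta^{1/(d+1)}$, so that $R\le32r$. With $h$ and $G_0$ as in A.4(i), take $c=\frac12-h1_{G_0}$ and $\hat c=\frac12+h1_{G_0}$. The error is at most $\delta$. Any policy with $\pi(G_0)>\rho(G_0)$ is dominated by $\rho$. Every $\phi$-regularized policy therefore has regret at least $h/3\ge r/24\ge R/768$. ∎

### A.6 Theorem 3

*Upper bound.* Take $\eta=\lambda-2\log\lambda$ and $k=\lceil\lambda\rceil$. Proposition 1 gives $Re^{ROT}\le\sqrt2/\lambda$. The right side of (6) is then $(1+o(1))d\log\lambda/\lambda$.

*Lower bound.* Fix $\varepsilon\in(0,1/4]$. Use the construction of A.5 with
$$h=(1-\varepsilon)^2\,d\log\lambda/\lambda,\qquad a=3h/\varepsilon.$$
Conditions (8) eventually hold, and $\log M=(1+o(1))d\log\lambda$.

Let $Re(\pi)\le(1-\varepsilon)h$. By (9), $u\ge\varepsilon$ and $v\le h/\varepsilon$. Data processing for the partition into $G$, $S$, and the remaining pairs gives
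$$KL(\pi)\ge u\log(M/2)+v\lambda-\log3.$$

Set $y=v+uh/(1-\varepsilon)+1/\lambda$, which is eventually at most $a$. By (9) and (10), $\pi^y(\hat c)<\pi(\hat c)$, and
$$KL(\pi^y)\le y\lambda+\log4=v\lambda+u(1-\varepsilon)d\log\lambda+1+\log4.$$
Thus $KL(\pi)-KL(\pi^y)\ge u(\varepsilon-o(1))d\log\lambda-4$. This is eventually positive, uniformly over $u\ge\varepsilon$, so $\pi$ is dominated.

It follows that eventually $\underline R_\phi\ge(1-\varepsilon)^3d\log\lambda/\lambda$. Let $\varepsilon\downarrow0$. ∎

### A.7 Theorem 4

With $f(x)=(1-x^2)/2$, we have
$$c(x,w)=f(x)+f(w)+(x-w)^2/6.$$
Hence $Re(\pi)=\pi((x-w)^2)/6$. Let $V$ be the optimal cost, $L=\log n$, and $k=\lceil\sqrt L\rceil$. For a nonnegative matrix $\gamma$, write $p_\gamma=n^2\gamma$ and $H(\gamma)=\rho(p_\gamma\log p_\gamma)$. For a policy, $H=KL$.

*Step 1: shuffling.* Let $\gamma$ have mass $m>0$ and be bounded entrywise by a policy. Divide $[0,1]$ into $k$ equal intervals. For each interval $I$, take the part of $\gamma$ with $x\in I$, and let $m_I$ be its mass. Replace this part by the product of its two marginals divided by $m_I$. Call the result $\tilde\gamma$.

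The matrix $\tilde\gamma$ has the same marginals as $\gamma$, and $x$ is moved by at most $1/k$. Its density is at most $1/m_I$ where $x\in I$, so $\rho(p_{\tilde\gamma}^2)\le k$. Using Cauchy–Schwarz and Jensen's inequality,
$$\tilde\gamma((x-w)^2)\le2\gamma((x-w)^2)+\frac2{k^2},\qquad\tilde\gamma(|\Delta|)\le\sqrt k\|\Delta\|_2,\qquad H(\tilde\gamma)\le m\log\frac km.\tag{11}$$

We also use two elementary bounds, valid for any function $F$ and any $0<y\le n$:
$$H(\gamma)\ge\gamma(F)-\rho\big(e^{F-1}1\{\gamma>0\}\big),\qquad y\,\rho\big(e^{-y^2(x-w)^2}\big)\le3.\tag{12}$$
The first follows from $p\log p\ge pF-e^{F-1}$. The second follows by comparing each row sum with a Gaussian integral.

*Step 2: an event of positive probability.* We may assume that $\alpha\le1/8$. Set
$$C_1=8C_0/\alpha,\qquad\kappa=\alpha/8,\qquad\tau=\kappa/8,\qquad s=\tau^5/C_1.$$
Consider the event on which
$$Z\ge\alpha n,\qquad\rho(\Delta^4)\le C_1/n,\qquad\rho\big(\Delta^41\{|x-w|\le s\}\big)\le C_1s/n.$$
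The first condition has probability at least $\alpha$, because $Z\le n$. The band $\{|x-w|\le s\}$ has measure at most $3s$ for large $n$. By Markov's inequality, the other two conditions fail with total probability at most $4C_0/C_1=\alpha/2$.

The event thus has probability at least $\alpha/2$. In Steps 3 to 5 we work on it and take $n$ large. Note that $\sqrt k\|\Delta\|_2=o(1/L)$.

*Step 3: a policy with a spurious gain.* Match $\lceil\alpha n\rceil$ of the pairs counted by $Z$. They have mass $a\in[\alpha,1/4]$, and on each of them $\hat c-f(x)-f(w)\le-1/4$.

Match everyone else in increasing order, so that $|x-w|\le a$, and shuffle this second part. By (11), the resulting policy $\pi^\dagger$ satisfies
$$\pi^\dagger(\hat c)\le V-a/4+a^2/3+o(1)\le V-\kappa.$$
Like every policy, it has $KL(\pi^\dagger)\le L$.

*Step 4: policies with small regret have little spurious gain.* Let $Re(\pi)\le\tau s^2/6$. Since $p_\pi\le n$,
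$$\pi(|\Delta|>\tau)\le6Re(\pi)/s^2+C_1s/\tau^4\le2\tau.$$
Therefore
$$\pi(\hat c)\ge V-3\tau\ge\pi^\dagger(\hat c)+\kappa/2.\tag{13}$$
In particular, every unregularized policy has regret above $\tau s^2/6$.

*Step 5: domination.* Let $J=\exp(14+8/\kappa)$, and suppose that $Re(\pi)\le1/(6J^2k^2)$. For large $n$, Step 4 applies. Let $\gamma$ be the restriction of $\pi$ to $\{|\Delta|\le\tau\}$. Its mass $m$ is at least $1/2$. Put
$$\beta=4L/\kappa,\qquad\xi=\gamma(|\Delta|)+1/L.$$

Apply (12) with $F=\log(Jk)-J^2k^2(x-w)^2+\beta|\Delta|$. The set $\{\beta|\Delta|\le1\}$ contributes at most 3 to the integral of $e^{F-1}$. The set $\{1/\beta<|\Delta|\le\tau\}$ has measure at most $\beta^4C_1/n$. On it, $e^F\le Jk\sqrt n$ because $\beta\tau=L/2$, so it contributes $o(1)$. Hence
$$H(\gamma)\ge m\log(Jk)+\beta\gamma(|\Delta|)-5.$$

Let $\pi'=(\pi-\gamma)+\tilde\gamma$, which is a policy. The matrices $\pi-\gamma$ and $\gamma$ have disjoint supports, so $KL(\pi)=H(\pi-\gamma)+H(\gamma)$. Convexity of $t\log t$ gives $KL(\pi')\le H(\pi-\gamma)+H(\tilde\gamma)+\log2$. By (11), $H(\tilde\gamma)\le m\log k+1$. Combining these bounds,
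$$KL(\pi')-KL(\pi)\le7-\tfrac12\log J-\beta\gamma(|\Delta|)=-4L\xi/\kappa.$$

Since $\gamma$ and $\tilde\gamma$ have the same marginals, (11) also gives
$$\pi'(\hat c)-\pi(\hat c)\le Re(\pi)+\frac1{3k^2}+\sqrt k\|\Delta\|_2+\gamma(|\Delta|)\le\xi.$$

Finally, let $\pi''=(1-t)\pi'+t\pi^\dagger$, where $t/(1-t)=4\xi/\kappa$. By (13) and convexity,
$$\pi''(\hat c)-\pi(\hat c)\le(1-t)\xi-t\kappa/2<0,$$
$$KL(\pi'')-KL(\pi)\le-(1-t)4L\xi/\kappa+tL=0.$$
So $\pi$ is dominated. Every entropic policy therefore has regret above $1/(6J^2k^2)\ge1/(24J^2L)$. Together with Step 4, this proves (i).

*Step 6: upper bounds.* Let $\eta=L/4$ and $y=\sqrt{\eta/12}$. Applying (12) with $F=\log y-y^2(x-w)^2$ gives
$$KL(\hat\pi_\eta)\ge\log y-\eta Re(\hat\pi_\eta)/2-3.$$
The shuffled identity assignment has regret at most $1/(3k^2)$ and divergence at most $\log k$. Using it in (4),
$$\tfrac12Re(\hat\pi_\eta)\le Re^{ROT}+\frac1{3k^2}+\frac{\log(k/y)+3}{\eta}=Re^{ROT}+O(1/L).$$
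By Proposition 1, $E\,Re^{ROT}\le\sqrt2\,n^{1/8}(C_0/n)^{1/4}$. This proves (ii).

The cost satisfies Assumption 2 with $d=1$, and $E\|\Delta\|_1\le(C_0/n)^{1/4}$. Theorem 1(ii) then gives (iii). ∎

### A.8 Proposition 2

Both estimators take values in $[0,1]$.

*(i)* Here $b=n^{-1/2}$ and $Nb^2=n$. Fix a point of the unit square. The density of $r_\ell$ at $r$ is at most $7r$.

For large $n$, the number of observations within distance $b$ is binomial with mean at least $3n/4$. Each of them has weight at least one, so $\sum_\ell\omega_\ell\ge n/2$ except with exponentially small probability. Also $P(\max_\ell\omega_\ell>n)\le4/n$.

Outside these two exceptional events, the Lipschitz property of $c$ gives
$$|\Delta|\le2b+\frac2n\Big|\sum_\ell\zeta_\ell\Big|,\qquad\zeta_\ell=\omega_\ell1\{\omega_\ell\le n\}\big(Y_\ell-c(X_\ell,W_\ell)\big).$$
The $\zeta_\ell$ are independent and centered. Integrating over $r\in[b/n,b]$ gives
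$$N\,E\zeta_1^2\le7n\log n,\qquad N\,E\zeta_1^4\le4n^3.$$
Thus $E(\sum_\ell\zeta_\ell)^4\le4n^3+3(7n\log n)^2=O(n^3)$. Since $|\Delta|\le1$ always, we obtain $E\Delta^2=O(\log n/n)$ and $E\Delta^4=O(1/n)$. This proves the error rate and Assumption 3(a).

For Assumption 3(b), draw a disc of radius $b/(20n)$ around each market pair. These discs are disjoint and lie in the unit square. Say that observation $\ell$ *marks* a pair $(x_i,w_j)\in[\frac14,\frac12]^2$ if:

1. it lies in the disc of that pair and has $Y_\ell=0$;
2. no other observation lies in a disc of row $i$ or column $j$;
3. the other observations have total weight at most $20n$ at $(x_i,w_j)$.

A marking observation has weight at least $20n$, so $\hat c_{ij}\le1/2$. No two marked pairs share a row or a column.

On these discs $1-c$ is bounded away from zero. Condition 1 therefore holds for some pair with probability at least a constant times $n^2(b/n)^2=n/N$. Given observation $\ell$, condition 2 fails with probability at most $2nN\cdot4(b/(20n))^2=1/50$. Condition 3 fails with probability at most $7/20$, by Markov's inequality and $N\,E\omega_1\le7n$. Summing over $\ell$ shows that $EZ$ is at least a constant times $n$.

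*(ii)* The market pairs are the centers of the cells. A given cell contains an observation with probability at most $1/N$.

The quadratic model is correctly specified and has bounded regressors. Its normalized Gram matrix has eigenvalues bounded away from zero, except with exponentially small probability. The truncated fit therefore has mean squared error $O(1/N)$, uniformly over the square. Hence $E\Delta^4\le E\Delta^2=O(1/N)$, which proves the error rate and Assumption 3(a).

With probability bounded away from zero, observation $\ell$ has $Y_\ell=0$ and lies in a cell with center in $[\frac14,\frac12]^2$. Given this, it is alone in its row and column of cells with probability at least $(1-2/n)^{n-1}$. Such observations give pairs with $\hat c_{ij}=0$, no two of which share a row or a column. Summing over the $n$ observations proves Assumption 3(b). ∎

## References

Bastani, H., O. Bastani, and B. McLaughlin (2026): "Winner's Curse Drives False Promises in Data-Driven Decisions," arXiv:2602.08892.

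Belkin, M., A. Rakhlin, and A. B. Tsybakov (2019): "Does Data Interpolation Contradict Statistical Optimality?" *AISTATS*.

Carlier, G., V. Duval, G. Peyré, and B. Schmitzer (2017): "Convergence of Entropic Schemes for Optimal Transport and Gradient Flows," *SIAM Journal on Mathematical Analysis*.

Carlier, G., P. Pegon, and L. Tamanini (2023): "Convergence Rate of General Entropic Optimal Transport Costs," *Calculus of Variations and Partial Differential Equations*.

Croissant, L. (2025): "Linear Bandits beyond Inner Product Spaces, the Case of Bandit Optimal Transport," arXiv:2502.07397.

Dudley, R. M. (1969): "The Speed of Mean Glivenko–Cantelli Convergence," *Annals of Mathematical Statistics*.

Eckstein, S., and M. Nutz (2024): "Convergence Rates for Regularized Optimal Transport via Quantization," *Mathematics of Operations Research*.

Fatras, K., Y. Zine, R. Flamary, R. Gribonval, and N. Courty (2020): "Learning with Minibatch Wasserstein: Asymptotic and Gradient Properties," *AISTATS*.

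Genevay, A., L. Chizat, F. Bach, M. Cuturi, and G. Peyré (2019): "Sample Complexity of Sinkhorn Divergences," *AISTATS*.

González-Sanz, A., M. Nutz, and A. J. Stromme (2026): "Finite-Sample Bounds for Regularized Optimal Transport," arXiv:2606.25947.

Hazard, Y., and T. Kitagawa (2025): "Who With Whom? Learning Optimal Matching Policies," arXiv:2507.13567.

Huang, A., W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, and D. J. Foster (2025a): "Correcting the Mythos of KL-Regularization: Direct Alignment without Overoptimization via Chi-Squared Preference Optimization," *ICLR*.

Huang, A., A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster (2025b): "Is Best-of-N the Best of Them? Coverage, Scaling, and Optimality in Inference-Time Alignment," *ICML*.

Hundrieser, S., G. Mordant, C. A. Weitkamp, and A. Munk (2024): "Empirical Optimal Transport under Estimated Costs: Distributional Limits and Statistical Applications," *Stochastic Processes and their Applications*.

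Korman, J., and R. J. McCann (2015): "Optimal Transportation with Capacity Constraints," *Transactions of the American Mathematical Society*.

Kwa, T., D. Thomas, and A. Garriga-Alonso (2024): "Catastrophic Goodhart: Regularizing RLHF with KL Divergence Does Not Mitigate Heavy-Tailed Reward Misspecification," *NeurIPS*.

Malamut, H., and M. Sylvestre (2023): "Convergence Rates of the Regularized Optimal Transport: Disentangling Suboptimality and Entropy," arXiv preprint.

Opocher, G. (2026): "Producing Policy Recommendations: From Statistical Decision Theory to Empirical Practice," arXiv:2607.29281.

Rigollet, P., and A. J. Stromme (2025): "On the Sample Complexity of Entropic Optimal Transport," *Annals of Statistics*.

Shepard, D. (1968): "A Two-Dimensional Interpolation Function for Irregularly-Spaced Data," *Proceedings of the ACM National Conference*.

Tang, Z., W. Chen, and K. Xu (2026): "Match Made with Matrix Completion: Efficient Learning under Matching Interference," arXiv:2601.06982.

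Taylor, J. (2016): "Quantilizers: A Safer Alternative to Maximizers for Limited Optimization," *AAAI Workshop on AI, Ethics, and Society*.
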